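# How Many Ordered Criteria Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite discounted decision problems with several criteria that are ranked by priority, each possibly cut at a threshold. We determine the largest number of criteria for which a convergent reinforcement learning algorithm exists. Markov decision processes allow any number. Alternating Markov games allow exactly four, and games with simultaneous moves exactly three. If only deterministic policies are admitted, the number is two, with or without an opponent. One algorithm attains all of these bounds, and it needs neither a known gap nor strictly feasible thresholds. Beyond the bounds no learner converges on every problem, whatever its computing power, even if everything is known except the bias of one coin. In particular, we construct a finite alternating game with five criteria whose optimal first move depends on whether this bias is a dyadic rational.

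## 1 Introduction

With a single discounted criterion, enough experience solves any finite decision problem. This remains true against an opponent [Littman and Szepesvári, 1996]. Many tasks, however, come as a list of demands in order of importance. A watchman must first get enough food to survive. Subject to this he should lose as little as possible to the thief, and subject to both he would like to save his legs. He may wait for as much evidence as he likes. Can he be sure that his conduct will approach the best possible on every item of the list? We show that if the thief is a strategic opponent, the answer depends on the length of the list.

The question goes back to Gábor, Kalmár and Szepesvári [1998], who proposed to cut evaluations at critical levels and compare them lexicographically, with games among the intended applications. They noticed that this ordering is at odds with ordinary convergence, and suggested proving convergence for one component after another. The 2004 revision of their paper points out that the cut evaluations do not obey a natural fixed point equation. It replaces them by a recursive lower bound, at the risk of losing the optimal policies. Here we keep the original criterion and admit all policies.

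For lexicographic Markov decision processes (MDPs), Wray et al. [2015] relax each priority by a slack. Skalse et al. [2022] prove convergence of value-based learning when such a tolerance is below an unknown gap. They also give a gap-free guarantee for the first two criteria, and argue for slowly vanishing tolerances. Abernethy et al. [2024] study the related leximin ordering. They show that small tolerances are harmless on polytopes but not on general compact convex sets, and they too find that the first two components are special. These results concern particular procedures, and leave open what an arbitrary learner can do in a finite game.

For known games, the set of vectors that a player can guarantee was studied by Chen et al. [2013] and Kamble et al. [2016]. Brenguier and Forejt [2016] proved that it is a polyhedron in discounted alternating games with two criteria. Chatterjee et al. [2020] solve lexicographic reachability-safety games without thresholds, and Yu et al. [2021] learn to approach a given target set in a vector-valued game. The familiar impossibility results for temporal-logic objectives [Yang et al., 2022] exclude uniform sample bounds. This is compatible with convergence in the limit, as the case of reachability shows [Palasamudram et al., 2026].

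We show that in finite, fully observed, discounted games, convergence in the limit can itself be impossible, and we find the exact point at which this happens. On the positive side, we prove that whenever the guarantees for $k$ criteria form polytopes, $k+2$ criteria can be learned. On the negative side, we construct games in which the constraints force even a randomizing player to recite the binary digits of an unknown probability.

Section 2 sets up the problem and states the main theorem. Section 3 gives the algorithm, Section 4 the unlearnable problems, and Section 5 concludes. The two main technical proofs are in the Appendix.

## 2 Ordered criteria in Markov games

A *Markov game* has a finite state space $X$, an initial state $x_0$, finite action sets $A(x)$ for the learner and $B(x)$ for the opponent, transition probabilities $P(y|x,a,b)$, rewards $R(x,a,b)\in\mathbf R^d$, and a discount factor $0<\gamma<1$. The players move simultaneously and then observe both actions and the next state. The game is *alternating* if in each state at least one player has a single action. It is an MDP if the opponent always has a single action. A play *ends* when it enters an absorbing state with zero reward.

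A *policy* maps histories to distributions over actions. Its evaluation lists what it guarantees in each criterion:

$$
v_{\pi,i}(x)=\inf_\sigma E_x^{\pi,\sigma}\sum_{h\ge0}\gamma^hR_i(x_h,a_h,b_h),
$$

where $\sigma$ ranges over the opponent's policies. If $\pi$ starts with the distribution $\lambda$ and continues with $\pi^{aby}$ after observing $(a,b,y)$, then

$$
v_{\pi,i}(x)=\min_b\sum_a\lambda_a\Big[R_i(x,a,b)+\gamma\sum_yP(y|x,a,b)\,v_{\pi^{aby},i}(y)\Big].\tag{1}
$$

Given thresholds $c_i\in\mathbf R\cup\{\infty\}$, the *cut evaluation* is

$$
u_{\pi,i}=\min\big(c_i,v_{\pi,i}(x_0)\big).
$$

Policies are compared by the lexicographic ordering of the vectors $u_\pi$. Throughout, the symbol $\le$ between vectors denotes the componentwise ordering.

Let $\Pi$ be the class of all policies or, when we say so, the class of all deterministic ones. Both are compact in the product topology. The map $\pi\mapsto v_\pi$ is a uniform limit of continuous finite-horizon evaluations, so it is continuous. Hence $\{u_\pi:\pi\in\Pi\}$ is compact and has a lexicographic maximum $u^*$.

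A *learner* knows everything except $P$. At stage $n$ it has $n$ independent successor states for every triple $(x,a,b)$, and it outputs a policy $\pi_n\in\Pi$. It may be any measurable, possibly randomized, rule. It *converges* on a problem if $u_{\pi_n}\to u^*$. This asks only that no criterion fall short in the limit:

$$
u_{\pi_n}\to u^*\iff\liminf_n u_{\pi_n,i}\ge u_i^*\ \text{ for all } i.\tag{2}
$$

Indeed, under the right-hand condition every limit point is a cut evaluation that dominates $u^*$, and therefore equals $u^*$.

A learner that plays $n$ steps against a fixed opponent has no more information than our learner, so the negative results apply to it. The positive results apply to on-line data whenever every triple is tried infinitely often.

**Theorem 2.1** *Define $d^*$ by the following table.*

| Problems | Policies | $d^*$ |
|---|---|---|
| MDPs | all | $\infty$ |
| alternating games | all | 4 |
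| Markov games | all | 3 |
| MDPs, or Markov games | deterministic | 2 |

(a) *If $d\le d^*$, the algorithm of Section 3 converges with probability one on every problem of the class, for all rewards, thresholds and discount factors.*

(b) *If $d>d^*$, the class contains a one-parameter family of problems, differing in a single transition distribution, such that no learner converges in probability on every member of the family.*

The substance lies in the two middle rows, in both directions. The first row and the positive half of the last follow from familiar arguments and are included for comparison.

## 3 Learning optimal policies

By an increasing affine change of each criterion, we may assume in this section that rewards lie in $[0,1-\gamma]$ and thresholds are nonnegative. All evaluations then lie in $[0,1]^d$.

At stage $n\ge3$, let $\hat u_\pi$ be the cut evaluation of the first $n$ steps of $\pi$ under the empirical transition probabilities $\hat P$. Iterating (1) gives

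$$
\varepsilon_n:=\sup_\pi\|\hat u_\pi-u_\pi\|_\infty\le\gamma^n+\frac{\max_{x,a,b}\|\hat P(\cdot|x,a,b)-P(\cdot|x,a,b)\|_1}{1-\gamma}.
$$

By Hoeffding's inequality and the Borel–Cantelli lemma, $\varepsilon_n=O(\sqrt{\log n/n})$ with probability one.

The algorithm is the usual successive relaxation, applied to whole policies and with a different time scale for each priority. Starting from $\Pi_0=\Pi$, it computes

$$
M_i=\max_{\pi\in\Pi_{i-1}}\hat u_{\pi,i},\qquad
\Pi_i=\{\pi\in\Pi_{i-1}:\hat u_{\pi,i}\ge M_i-\tau_{n,i}\},
$$

and outputs a member of $\Pi_d$. The tolerances are

$$
\tau_{n,i}=\frac{(\log n)^i}{\sqrt n}\quad(1\le i\le d-2),\qquad
\tau_{n,d-1}=\frac1{\log n},\qquad\tau_{n,d}=0.
$$

Each stage is a finite computation. In the sequence form of the $n$-step game [von Stengel, 1996], $\hat u_{\pi,i}$ is a minimum of finitely many affine functions, so $d$ linear programs suffice. Deterministic policies can be enumerated. We make no claim of efficiency.

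The analysis depends on how much one criterion can gain when its superiors are relaxed:

$$
\omega_i(\delta)=\max\{u_{\pi,i}:\pi\in\Pi,\ u_{\pi,j}\ge u_j^*-\delta\text{ for all }j<i\}-u_i^*.
$$

In particular, $\omega_1=0$.

**Lemma 3.1** *Suppose that, as $\delta\to0$, we have $\omega_i(\delta)=O(\delta)$ for $i\le d-2$ and, if $d\ge2$, $\omega_{d-1}(\delta)=O(\delta^\alpha)$ for some $\alpha>0$. Then the algorithm converges with probability one.*

*Proof.* Let $\pi^*$ be optimal. If $\pi^*\in\Pi_{j-1}$, then $M_j\ge u_j^*-\varepsilon_n$, and so

$$
u_{\pi,j}\ge u_j^*-\tau_{n,j}-2\varepsilon_n\qquad(\pi\in\Pi_j).\tag{3}
$$

We show by induction on $i\le d-1$ that $\pi^*\in\Pi_i$ for all large $n$. Suppose this holds for $i-1$. Put $\delta_n=\tau_{n,i-1}+2\varepsilon_n$, with $\tau_{n,0}=0$. The tolerances increase up to index $d-2$, so (3) gives

$$
M_i\le u_i^*+\omega_i(\delta_n)+\varepsilon_n\le\hat u_{\pi^*,i}+\omega_i(\delta_n)+2\varepsilon_n.
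$$

For $i\le d-2$, the last two terms are $O(n^{-1/2}(\log n)^{i-1/2})$. For $i=d-1$, they are bounded by a negative power of $n$. In both cases they are $o(\tau_{n,i})$, so eventually $\pi^*\in\Pi_i$.

Thus the output eventually satisfies (3) for every $j\le d$, and (2) applies. ∎

To verify the hypothesis for the class of all policies, consider the guarantees available in the first $k$ criteria, and the best accompanying guarantee in the next:

$$
\begin{aligned}
K_k(x)&=\{z\in[0,1]^k:\text{some }\pi\text{ has }v_{\pi,i}(x)\ge z_i\text{ for all }i\le k\},\\
g_k(x,z)&=\max\{v_{\pi,k+1}(x):v_{\pi,i}(x)\ge z_i\text{ for all }i\le k\},\qquad z\in K_k(x).
\end{aligned}
$$

Let $z^*=(u_1^*,\dots,u_k^*)$, and let $z^\delta$ have components $\max(u_i^*-\delta,0)$. The policies that guarantee $z^*$ are exactly those that are optimal in the first $k$ cut criteria. Hence $u_{k+1}^*=\min(c_{k+1},g_k(x_0,z^*))$, and

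$$
\omega_{k+1}(\delta)\le g_k(x_0,z^\delta)-g_k(x_0,z^*).\tag{4}
$$

The next lemma, proved in the Appendix, shows that regularity survives for one criterion after the polyhedral structure is lost.

**Lemma 3.2** *Let $1\le k<d$. If $K_k(x)$ is a polytope for every state $x$ of a Markov game, then every $g_k(x,\cdot)$ is Hölder continuous on all of $K_k(x)$, including its boundary.*

The exponent depends on the unknown game. This is why $\tau_{n,d-1}$ decreases more slowly than any power of $n$.

*Proof of Theorem 2.1(a).* For $d\le2$, Lemma 3.1 applies to either policy class because $\omega_1=0$.

Let $d\ge3$ and $k=d-2$. It suffices to show that all the sets $K_k(x)$ are polytopes. In that case, for $1\le j<k$ the projection $K_{j+1}(x_0)$ is a polytope too, so its upper boundary $g_j(x_0,\cdot)$ is Lipschitz. Together with Lemma 3.2 and (4), this gives the hypothesis of Lemma 3.1.

In any game, $K_1(x)$ is a closed interval. This settles $d=3$.

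In an MDP, the evaluations form a linear image of the polytope of discounted occupation measures [Altman, 1999]. So $K_k(x)$ is a polytope for every $k$.

For alternating games with $d=4$ we use the theorem of Brenguier and Forejt [2016, Theorem 6]. It concerns finite turn-based stochastic games with real transition probabilities and rational state rewards, which terminate almost surely under all strategies. It states that the pairs of expected total rewards that the first player can guarantee, using randomized history-dependent strategies, form a convex polyhedron.

To put our game in this form, follow each move by a chance draw of a reward in $\{0,1\}^2$ with mean $(R_1,R_2)$. Then terminate with probability $1-\gamma$, and otherwise move according to $P$. The extra draws do not change the guarantees. A policy of the original game can ignore them, and a policy of the new game can be simulated in the original one by making the draws privately. Hence $K_2(x)$ is a polytope. ∎

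## 4 Problems that cannot be learned

All our examples share a frame, and we no longer normalize rewards. In $x_0$ the learner either *leaves* or *enters*. Leaving pays $(0,\dots,0,1)$ and ends the play. Nothing else is rewarded in the last criterion, and $c_d=\infty$.

Entering leads with probability $1/2$ to a subgame called the *core*. Otherwise it leads to one of a few states that pay a prize and end the play. Only the probabilities of these prize states depend on the parameter $\theta$, and they do so continuously. Let $\beta(\theta)\in\mathbf R^{d-1}$ be the mean prize, given that a prize is drawn. A policy that enters with probability $\rho$ and then follows $\pi$ has evaluation

$$
\Big(\frac{\gamma\rho}2\big(\beta(\theta)+v_\pi\big),\ 1-\rho\Big),\tag{5}
$$

where $v_\pi\in\mathbf R^{d-1}$ is taken at the start of the core.

The following category argument is classical in hypothesis testing; compare Cover [1973] and Dembo and Peres [1994].

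**Lemma 4.1** *Let $\theta$ range over an interval or a Cantor set. If $u_d^*(\theta)$ equals $0$ on a dense set and $1$ on a dense set, then no learner converges in probability for all $\theta$.*

*Proof.* Let $f_n(\theta)$ be the expected probability with which $\pi_n$ leaves. It is a polynomial in the transition probabilities, hence continuous in $\theta$. If the learner always converges, then $f_n\to u_d^*$ pointwise. The two sets

$$
\{\theta:f_n(\theta)<1/3\text{ infinitely often}\},\qquad
\{\theta:f_n(\theta)>2/3\text{ infinitely often}\}
$$

are then dense $G_\delta$ sets. By Baire's theorem they have a common point, and there $f_n$ diverges. ∎

**Deterministic policies, three criteria.** Take $\gamma=1/4$ and $c=(0,\infty,\infty)$. The core has one state and no opponent. Action $a\in\{0,1\}$ pays $(a,-a)$ and stays there. A third action, *quit*, pays $(0,1)$ and ends the play.

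Let $\theta$ range over the Cantor set of sums $\sum_{n\ge0}\theta_n4^{-n}$ with $\theta_n\in\{0,1\}$. The prize is $(-2,2)$ with probability $\theta/2$ and zero otherwise. A policy that enters, plays $a_0,a_1,\dots$ and quits at time $N\le\infty$ has

$$
\beta(\theta)+v_\pi=(S-\theta,\ \theta-S+4^{-N}),\qquad S=\sum_{n<N}a_n4^{-n}.
$$

If $\theta$ has finitely many nonzero digits, the learner can copy them and quit. This meets the threshold and makes the second criterion positive. So it is optimal to enter, and $u_3^*=0$.

Suppose that $\theta$ has infinitely many nonzero digits and $S\ge\theta$. If $N=\infty$, the second criterion is at most zero. If $N<\infty$, the first digit in which $S$ and $\theta$ differ has an index $i<N$, with $a_i=1$ and $\theta_i=0$. Then $S-\theta\ge\frac23\,4^{-i}>4^{-N}$, and the second criterion is negative. So it is optimal to leave, and $u_3^*=1$.

Both kinds of $\theta$ are dense, and Lemma 4.1 applies.

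**Games.** Randomization destroys the last example, because a mixture of finite digit strings can have mean $\theta$. We use the opponent to make such mixing costly. Write

$$
p(t)=(p_0(t),p_1(t))=\big(t^2,(1-t)^2\big),\qquad 0\le t\le1,
$$

for the two losses of the quadratic scoring rule. Let $e_0,e_1$ be the unit vectors of $\mathbf R^2$, and let $\mathbf 1=e_0+e_1$. We shall arrange that the cost $p(t)$ can be guaranteed only by announcing the first binary digit $j$ of $t$ and then guaranteeing $p(2t-j)$.

Protecting an encoding from convex combinations by placing it on a parabola is a known device [Monniaux, 2019]. It is also known that concave discounted programs can have chaotic optimal dynamics [Boldrin and Montrucchio, 1986]. Our task is to produce both the curve and the dynamics with finitely many states and actions, and with as few criteria as possible.

Take $\gamma=2^{-1/2}$. Both cores below are played in rounds $0,1,2,\dots$ of two steps, so each round is discounted by $1/2$. Payments are quoted at their value at the start of the round: a payment made $h$ steps after that start is multiplied by $\gamma^{-h}$ in $R$. The first $m$ criteria are determined by costs. Criterion $m+1$ is a *bonus* of $1$, paid when the play in the core ends, for whatever reason. It expresses a wish to finish early.

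*The simultaneous core* ($m=2$). Costs lie in $\mathbf R^2$, and the first two criteria are their negatives. In the first step of a round the learner either quits, which costs $p(1/2)$ and ends the play, or announces a digit $j\in\{0,1\}$. In the second step the learner chooses a rebate $r\in\{0,1\}$, while the opponent simultaneously makes one of three moves:

- *Pass:* the cost is $\frac12e_{1-j}-r\mathbf 1$, and the next round begins.
- *Audit:* the cost is $re_j$, and the play ends.
- *Object:* the cost is $\frac14e_{1-j}$, and the play ends.

Let $L$ be the identity on $\mathbf R^2$.

*The alternating core* ($m=3$). Here the opponent sees the rebate before replying, and we compensate with one more coordinate. Costs are vectors $\xi=(\xi_0,\xi_1,\xi_2)$. Criterion $i\le3$ is $-\ell_i(\xi)$, where

$$
\ell_1=\xi_0-3\xi_2,\qquad\ell_2=2\xi_1-\xi_0-3\xi_2,\qquad\ell_3=\xi_0+9\xi_2.
$$

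Round $n$ has a sign $s=(-1)^n$, which is stored in the state. In the first step the learner chooses $r\in\{0,1\}$, at cost $-r(1,1,-s)$. In the same move it either announces a digit $j$ or quits. Quitting costs an additional $(p(1/2),0)$ and ends the play. After a digit the opponent replies:

- *Pass:* the cost is $(\frac12e_{1-j},0)$, and the next round begins.
- *Audit:* in one final move, the learner pays a vertex of its choice of the polytope $\{\xi\in[-2,2]^3:\xi_j+3s\xi_2\ge0\}$.
- *Object:* the same, with the polytope $\{\xi\in[-2,2]^3:\xi_{1-j}+s\xi_2\ge\frac14\}$.

For $q\in\mathbf R^2$, let $Lq=(\ell_i(q,0))_{i\le3}$.

Both cores are finite, have deterministic transitions, and do not depend on $\theta$. Call a policy of a core *$\theta$-feasible* if $(v_{\pi,1},\dots,v_{\pi,m})\ge-Lp(\theta)$. The following is proved in the Appendix.

**Proposition 4.2** *In either core, $\theta$-feasible policies exist for every $\theta\in(0,1)$. The maximum of $v_{\pi,m+1}$ over them is $2^{-N}$ if $\theta$ is an odd multiple of $2^{-N-1}$, and $0$ if $\theta$ is not a dyadic rational.*

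*Proof of Theorem 2.1(b).* The deterministic case was treated above. For games, take $d=m+2$, with threshold $0$ on the first $m$ criteria and $\infty$ on the other two. Let the prizes be $(Le_0,0)$, $(Le_1,0)$ and $0$, with probabilities $\theta^2$, $(1-\theta)^2$ and $2\theta(1-\theta)$. This amounts to tossing a coin twice, and gives $\beta(\theta)=(Lp(\theta),0)$.

By (5), all thresholds are met exactly when $\rho=0$ or $\pi$ is $\theta$-feasible. If $\theta$ is dyadic, maximizing criterion $m+1$ then forces $\rho=1$. Otherwise criterion $m+1$ is zero for all these policies, and the last criterion forces $\rho=0$. Therefore

$$
u_d^*(\theta)=\begin{cases}0&\text{if }\theta\text{ is a dyadic rational},\\1&\text{otherwise.}\end{cases}
$$

Lemma 4.1 gives the claim for Markov games with $d=4$ and for alternating games with $d=5$. In all three cases, larger $d$ is obtained by adding criteria that are identically zero. ∎

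The two game examples also survive several changes in the way policies are compared.

*No thresholds.* Give the opponent a move before $x_0$, in which it may end the play with reward $0$ in the first $m$ criteria and a large reward in the other two. The uncut evaluations of this game are $\gamma$ times the cut evaluations of the old one. So the bounds 3 and 4 are also exact for the plain lexicographic ordering of guarantees.

*One opponent for all criteria.* Suppose that a policy is evaluated against a single opponent, who minimizes the cut vector of expected returns lexicographically. The first $m$ components still vanish exactly when the thresholds hold against every opponent. In that case the next component is the worst-case bonus, and the last component is always $1-\rho$. So $u^*$ and the impossibility proof are unchanged.

*Leximin.* Remove the thresholds. Add constants so that criterion $m+1$ always exceeds the first $m$, and criterion $m+2$ always exceeds criterion $m+1$. By the last paragraph of the Appendix, the smallest of the first $m$ criteria is at most zero, with equality only if all of them vanish. So the same policies are optimal under max-min fairness, where one maximizes the smallest component, then the second smallest, and so on. This ordering is therefore unlearnable as well.

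## 5 Conclusions

Treating ordered criteria one after another gives a convergent learning algorithm for four criteria in alternating games and for three in games with simultaneous moves. No other method handles more. In both cases the obstruction appears in the same way. The guarantee sets first cease to be polyhedral. One criterion later, the optimal value can jump on a dense set of parameters. One criterion after that, it need not be a pointwise limit of continuous functions, which is the least that learning from samples requires.

The impossibility concerns convergence on every problem, the guarantee that the classical algorithms enjoy. It does not exclude success for almost every parameter: in our game examples, always leaving is wrong only for dyadic $\theta$. The proof of Lemma 4.1 shows, however, that a learner that is right for all dyadic $\theta$ is wrong on a residual set.

It also matters that the policy class is infinite. For a finite class, such as the stationary deterministic policies, every $\omega_i$ vanishes near zero and Lemma 3.1 applies for all $d$. With a long list of priorities, one must therefore restrict the policies or the games, or weaken the goal. We leave open the best rates of convergence for three and four criteria.

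## Appendix

**Proof of Lemma 3.2.** Write $K=K_k$ and $g=g_k$, and use maximum norms. For $z\in K(x)$, let $D_x(z)$ be the set of pairs $(\lambda,W)$ such that $\lambda$ is a distribution on $A(x)$, $W_{aby}\in\lambda_aK(y)$ for all $a,b,y$, and

$$
z_i\le\sum_a\Big[\lambda_aR_i(x,a,b)+\gamma\sum_yP(y|x,a,b)\,W_{aby,i}\Big]\qquad(i\le k,\ b\in B(x)).
$$

Write $W_{aby}=\lambda_aw_{aby}$ with $w_{aby}\in K(y)$, chosen arbitrarily if $\lambda_a=0$. Put

$$
F_b(\lambda,W)=\sum_a\lambda_a\Big[R_{k+1}(x,a,b)+\gamma\sum_yP(y|x,a,b)\,g(y,w_{aby})\Big].
$$

By (1), a policy that guarantees $z$ gives a point of $D_x(z)$, with its continuation evaluations as the $w_{aby}$. Conversely, a point of $D_x(z)$ gives such a policy, by continuing with policies that attain $g(y,w_{aby})$. Thus $D_x(z)\ne\emptyset$ and

$$
g(x,z)=\max_{(\lambda,W)\in D_x(z)}\min_bF_b(\lambda,W).\tag{6}
$$

If $K(y)=\{w:Cw\le f\}$, the condition $W_{aby}\in\lambda_aK(y)$ is equivalent to $CW_{aby}\le\lambda_af$. This includes the case $\lambda_a=0$, because $K(y)$ is bounded and nonempty. So $D_x(z)$ is defined by a finite linear system in which $z$ affects only the constant terms.

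The theorem of Hoffman [1952] bounds the distance from a point to the solution set of a feasible linear system by a constant times the largest violation. The constant depends only on the matrix. Hence there is $H\ge1$ such that, for all $x$ and all $z,z'\in K(x)$, every point of $D_x(z)$ is within $H\|z-z'\|$ of $D_x(z')$.

Let $|A|=\max_x|A(x)|$ and $\Lambda=3|A|H$. We claim that for all $n\ge0$, all $x$ and all $z,z'\in K(x)$,

$$
g(x,z)-g(x,z')\le\gamma^n+\Lambda^n\|z-z'\|.\tag{7}
$$

This is clear for $n=0$. Assume it for $n$, and put $\delta=\|z-z'\|$. Take $(\lambda,W)$ attaining (6), and $(\lambda',W')\in D_x(z')$ within $H\delta$ of it. Then

$$
\lambda_a\|w_{aby}-w'_{aby}\|\le\|W_{aby}-W'_{aby}\|+|\lambda_a-\lambda'_a|\,\|w'_{aby}\|\le2H\delta.
$$

The brackets in the definition of $F_b$ lie in $[0,1]$. So for every $b$,

$$
\begin{aligned}
F_b(\lambda,W)-F_b(\lambda',W')
&\le\sum_a|\lambda_a-\lambda'_a|+\gamma\sum_{a,y}\lambda_aP(y|x,a,b)\big(\gamma^n+\Lambda^n\|w_{aby}-w'_{aby}\|\big)\\
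&\le|A|H\delta+\gamma^{n+1}+2|A|H\Lambda^n\delta\\
&\le\gamma^{n+1}+\Lambda^{n+1}\delta.
\end{aligned}
$$

By (6), this proves (7) for $n+1$.

For $0<\delta\le1$, choose $n$ with $(\gamma/\Lambda)^{n+1}<\delta\le(\gamma/\Lambda)^n$. The right side of (7) is then at most $2\gamma^n\le(2/\gamma)\delta^\alpha$, where $\alpha=\log\gamma/\log(\gamma/\Lambda)>0$. ∎

**Proof of Proposition 4.2.** Let $t_0=\theta$, $j_n=\lfloor2t_n\rfloor$ and $t_{n+1}=2t_n-j_n$. Let $N$ be the first index with $t_N=1/2$, or $N=\infty$ if there is none. Then $N$ is finite exactly when $\theta$ is dyadic, and in that case it is the $N$ of the statement. We must show that the maximal bonus is $2^{-N}$.

*Step 1: inequalities common to both cores.* To each policy starting at the beginning of a round we attach a vector $q\in\mathbf R^2$, called its *bill*. In the simultaneous core, $q$ is the vector of worst-case expected costs. In the alternating core, the forms $\ell_i$ are linearly independent, so there is a unique $z\in\mathbf R^3$ with $\ell_i(z)=-v_{\pi,i}$ for $i\le3$. There we put

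$$
q=(z_0+sz_2,\ z_1+sz_2).
$$

The opponent sees the learner's first action before it moves. So the bill is the average of the bills conditional on that action. Conditional on quitting, $q=p(1/2)$. Note here that the vector $(1,1,-s)$ contributes nothing to $q$.

We claim that, conditional on a first action announcing $j$, there is a real number $U$ with

$$
q\ge\tfrac12e_{1-j}+\tfrac12q'-U\mathbf 1,\qquad q_j\ge U,\qquad q_{1-j}\ge\tfrac14.\tag{8}
$$

Here $q'$ is the expected bill of the continuation policy after a pass. In the simultaneous core, take $U$ to be the probability that $r=1$. The three inequalities then correspond to the opponent's three moves.

For the alternating core we use the identity

$$
(1-t)\xi_0+t\xi_1+\eta\xi_2=\Big(1-\frac t2-\frac{\eta+3}{12}\Big)\ell_1+\frac t2\,\ell_2+\frac{\eta+3}{12}\,\ell_3.\tag{9}
$$

Its coefficients are nonnegative for $t\in[0,1]$ and $|\eta|\le3$. So an inequality between two vectors that holds under all three $\ell_i$ also holds under each of these forms.

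Put $\bar z=z+r(1,1,-s)$, so that $q_i=\bar z_i+s\bar z_2$. The number $\ell_i(\bar z)$ is the worst-case $\ell_i$-cost of the play after the first step. The opponent's three moves give the following.

- After a pass, let $z'$ be the vector attached to the continuation. Then $\ell_i(\bar z)\ge\ell_i\big((\frac12e_{1-j},0)+\frac12z'\big)$ for all $i$. The next round has sign $-s$, so the forms $\xi_0-s\xi_2$ and $\xi_1-s\xi_2$ give $q-2s\bar z_2\mathbf 1\ge\frac12e_{1-j}+\frac12q'$.
- After an audit, the mean payment lies in the audit polytope. The form $\xi_j+3s\xi_2$ gives $q_j+2s\bar z_2\ge0$.
- After an objection, the form $\xi_{1-j}+s\xi_2$ similarly gives $q_{1-j}\ge\frac14$.

This is (8) with $U=-2s\bar z_2$.

*Step 2: no bill lies below the curve.* For $t\in[0,1]$ define the affine function

$$
\phi_t(q)=(1-t)q_0+tq_1-t(1-t).
$$

It satisfies $\phi_t(p(t'))=(t-t')^2$. In particular, quitting gives $\phi_t=(t-\frac12)^2$.

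Suppose that (8) holds with $j=0$, and let $t\le\frac12$. Multiply the inequalities

$$
q_0\ge\tfrac12q_0'-U,\qquad q_1\ge\tfrac12+\tfrac12q_1'-U,\qquad q_0\ge U
$$

by $\frac12-t$, $t$ and $\frac12$ respectively, and add. The terms in $U$ cancel, and we get $\phi_t(q)\ge\frac14\phi_{2t}(q')$. For $t>\frac12$, use $q_1\ge\frac14$ and then the case $t=\frac12$:

$$
\phi_t(q)\ge2(1-t)\phi_{1/2}(q)+(t-\tfrac12)^2\ge\tfrac{1-t}2\,\phi_1(q')+(t-\tfrac12)^2.
$$

The case $j=1$ follows by exchanging the coordinates and replacing $t$ by $1-t$. Altogether,

$$
\phi_t(q)\ge
\begin{cases}
\frac14\,\phi_{2t-j}(q')&\text{if }2t-j\in[0,1],\\[2pt]
\frac12\min(t,1-t)\,\phi_{1-j}(q')+(t-\frac12)^2&\text{otherwise.}
\end{cases}\tag{10}
$$

Let $\phi_*$ be the infimum of $\phi_t(q)$ over all $t$ and all bills, for rounds of either sign. It is finite because bills are bounded. Averaging over the first action, (10) gives $\phi_*\ge\min(0,\phi_*/4)$. Hence $\phi_*\ge0$.

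*Step 3: feasibility forces the digits.* Suppose that a policy has $\phi_t(q)=0$. By Step 2, the same equality holds conditional on each first action of positive probability. So the policy can quit only if $t=\frac12$. By (10), it can announce $j$ only if $2t-j\in[0,1]$. In that case every continuation that has positive probability after a pass satisfies $\phi_{2t-j}=0$.

A $\theta$-feasible policy has $q\le p(\theta)$; in the alternating core this follows from (9). So $\phi_\theta(q)\le0$, and therefore $\phi_\theta(q)=0$. Let the opponent always pass. By induction, the policy almost surely announces $j_n$ in every round $n<N$, and does not quit before round $N$. Its bonus is therefore at most $2^{-N}$.

*Step 4: the bound is attained.* Let the learner announce $j_n$ in each round $n<N$, and quit in round $N$. Against any opponent the bonus is at least $2^{-N}$. It remains to choose the other actions so that the policy is feasible.

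For $n<N$ put $U_n=p_{j_n}(t_n)\in[0,\frac14]$. Direct calculation gives

$$
p(t_n)=\tfrac12e_{1-j_n}+\tfrac12p(t_{n+1})-U_n\mathbf 1,\qquad p_{1-j_n}(t_n)\ge\tfrac14.\tag{11}
$$

In the simultaneous core, choose $r=1$ with probability $U_n$. After a pass, the expected cost of the round plus $\frac12p(t_{n+1})$ equals $p(t_n)$. After an audit or an objection, the expected cost is at most $p(t_n)$. Quitting costs $p(t_N)$. Iterating these relations, and noting that the discounted remainder tends to zero, shows that the expected total cost is at most $p(\theta)$ against every opponent.

In the alternating core, put $s_n=(-1)^n$, $U_{-1}=0$, and $U_N=0$ if $N$ is finite. Define

$$
z^n=(p(t_n),0)-U_{n-1}(1,1,-s_n),\qquad
\bar z^n=(p(t_n),0)+\tfrac12U_n(1,1,-s_n).
$$

In round $n$, choose $r=1$ with probability $U_{n-1}+\frac12U_n\le\frac38$. The expected cost of the rebate is then $z^n-\bar z^n$. For $n<N$, (11) and $s_{n+1}=-s_n$ give

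$$
\bar z^n=(\tfrac12e_{1-j_n},0)+\tfrac12z^{n+1},\qquad
\bar z^n_{j_n}+3s_n\bar z^n_2=0,\qquad
\bar z^n_{1-j_n}+s_n\bar z^n_2\ge\tfrac14.
$$

Also $\bar z^n\in[-2,2]^3$, so $\bar z^n$ lies in both polytopes. After an audit or an objection, let the learner pay a random vertex with mean $\bar z^n$. If $N$ is finite, $\bar z^N$ is exactly the additional cost of quitting. Iterating as before, the expected total cost equals $z^0=(p(\theta),0)$ against every opponent. So the policy is $\theta$-feasible. ∎

Finally, we verify the claim used for the leximin ordering. Weight the first $m$ components of (5) by $(1-\theta,\theta)$ in the simultaneous case, and by the coefficients of (9) at $t=\theta$, $\eta=1$ in the alternating case. All these weights are positive, and the weighted sum is $-\frac{\gamma\rho}2\phi_\theta(q)\le0$. So these components cannot all be nonnegative unless they all vanish.
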